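# Typical Networks Can Compose Long-tail Features That Minimum-Norm Networks Only Memorize

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear model that memorizes long-tail data can combine features it has seen once, because the rule for combining them is built in. We ask what happens when a neural network must learn the rule as well. Inputs consist of $r$ features drawn from a Zipf law with exponent $\alpha>1$, and the label is an unknown function of their hidden classes. With $n$ samples, features up to rank $n^{1/\alpha}$ are memorized. We prove that a minimum-norm network with one encoder per input channel and a product readout composes them up to rank $n^{1/(1+r(\alpha-1))}$ and no further. This holds at every depth and for every rule in which all channels interact, so the network fails on features it has seen polynomially many times. A network sampled from the Gibbs distribution of the same objective reaches the optimal rank $n^{1/\alpha}$ for every rule. For rules such as modular addition, it composes features seen exactly once. If the first layer mixes the channels, sampling also falls polynomially short, even for a sum of digits.

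## 1 Introduction

Memorization can be useful when data have a long tail. Feldman (2020) showed that fitting a rare example helps on test points that resemble it. Zhou, Ma and Ge (2026) identified a second benefit: a model may combine several memorized features and predict correctly on an input that resembles no training example.

Their theory concerns the minimum-norm solution of a linear model, which knows in advance that features combine by addition. Their experiments go further. On a sum-of-digits task, networks that encode each channel separately compose images seen once, while a network that mixes the channels from its first layer does not. They name the restriction to linear models as the main limitation of their theory.

A nonlinear network faces a difficulty that a linear model does not. A rare feature almost always occurs next to common ones. The network can therefore store it in a form that works next to common features and is meaningless next to another rare feature, and the training loss will not notice. Whether memorized features compose depends on which of the many solutions is selected.

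In this paper, we determine how far into the tail composition extends when the rule has to be learned. The minimum-norm principle, which succeeds in the linear case, stops polynomially early. A typical solution goes all the way, provided that the channels are encoded separately.

### 1.1 Our results

Our model abstracts the digit experiments of Zhou, Ma and Ge. An input has $r\ge2$ channels, and each channel shows its $i$-th feature with probability proportional to $i^{-\alpha}$. Every feature has a hidden class, such as a digit. The label is an unknown function $G$ of the $r$ classes.

We test on inputs whose features all have rank about $n^\gamma$. The *horizon* of a learner is the value of $\gamma$ at which it passes from success to failure. Write

$$\gamma_q=\frac1{1+q(\alpha-1)},\qquad\text{so that}\qquad \frac1{r\alpha}<\gamma_r\le\gamma_2<\gamma_1=\frac1\alpha .$$

**Theorem 1 (Informal).** *Consider square loss with a small weight decay. Both its minimizer and a sample from its Gibbs distribution memorize the training set. For every rule in which all channels interact, the horizons are as follows, where $L$ is the depth. The last two rows hold for every rule.*

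| Learner | Horizon |
|---|---|
| Kernel interpolation (baseline) | $1/(r\alpha)$ |
| Per-channel network, minimizer | $\gamma_r$ |
| Cross-channel smooth network, minimizer | at least $\gamma_r$ and below $1/\alpha$; equal to $\gamma_r$ if $r(r-1)(L-1)(\alpha-1)\le1$ |
| Cross-channel network, sample | between $\gamma_r$ and $\gamma_2$; equal to $1/(2\alpha-1)$ if $r=2$ |
| Per-channel network, sample | $1/\alpha$, which is optimal |

The exponent $\gamma_r$ has a simple meaning. A feature of rank $k$ occurs about $nk^{-\alpha}$ times. In only about $nk^{-1/\gamma_r}$ of these examples are all the other features at least as rare. The minimizer composes when the second count is large, while the per-channel sample needs only the first.

For example, take the sum of three digits modulo 10 with $\alpha=2$. The per-channel minimizer fails on features that it has seen $n^{0.49}$ times each. The sample, with the same data, architecture and objective, succeeds on features that it has seen once.

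The main difficulty is that the test inputs are too improbable for an in-distribution bound to control them. We instead compare different parts of the frequency range. For minimizers, we show that treating each part separately is polynomially cheaper than learning one rule. For samples, we show that embeddings look almost independent and identically distributed, so that what holds for frequent features also holds for rare ones. The same property makes cross-channel networks fail, by a dimension-free inequality for sums of Gaussian vectors.

### 1.2 Related Works

**Memorization and long-tail data.** The closest work is Zhou, Ma and Ge (2026), which builds on Feldman (2020). We take from it the question, the comparison between architectures, and the observation that few examples contain two rare features. Recent solvable models treat scaling laws for sparse features (Sous and Winer, 2026) and the coexistence of rules with memorized exceptions (Farné et al., 2026). Our concern is with combinations of memorized features.

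**Compositional generalization.** Lippl and Stachenfeld (2025) proved that compositionally structured kernel models can only add up values of conjunctions seen in training. Our kernel baseline follows from their result. Simchowitz et al. (2023) give guarantees for bilinear predictors on an unobserved block of pairs, using rank-controlled estimators. We study what a standard objective selects when the network is wider than necessary.

**Norm regularization under non-uniform sampling.** Salakhutdinov and Srebro (2010) showed on a two-block example that the trace norm can generalize poorly under non-uniform sampling, because it charges more for larger blocks. This effect also drives our results for minimizers. We obtain a sharp exponent for deep networks and any number of channels. Meka et al. (2009) designed a matrix completion algorithm for power-law sampling.

**Typical interpolating networks.** Buzaglo et al. (2024) proved in-distribution generalization for random interpolating networks by planting a narrow teacher. We use their planting idea for the shared layers. We also use the principle that events of very small prior probability stay unlikely under the posterior, which is familiar from Bayesian consistency and from planted models (Achlioptas and Coja-Oghlan, 2008). Embeddings of rare features resemble the incidental parameters of Neyman and Scott (1948), for which joint optimization can be inconsistent.

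## 2 Preliminaries

This section describes the data, the networks and the notion of success.

**Notation.** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. The symbols $O,\Omega,\lesssim,\gtrsim,\asymp$ hide constants independent of $n$, $d$ and the width. "W.h.p." means with probability $1-o(1)$ as $n\to\infty$.

**Data.** Each of the $r\ge 2$ channels has its own $d$ features, numbered by rank. An input $x=(x_1,\dots,x_r)\in[d]^r$ has independent coordinates with

$$\mathbb P(x_s=i)=p_i\propto i^{-\alpha},\qquad \alpha>1 .$$

In particular $\sum_{i\ge u}p_i\lesssim u^{1-\alpha}$ for $u\ge1$. Networks receive each $x_s$ as a one-hot vector. The training inputs $X=(x^1,\dots,x^n)$ are i.i.d.

**Target model.** Feature $i$ of channel $s$ has a hidden class $c_s(i)\in[Q]$, where $Q\ge2$. The classes are independent of $X$ and i.i.d. from a distribution $\pi$ with $\pi_{\min}>0$. For a rule $G:[Q]^r\to\mathbb R$, the labels are $y^t=f_*(x^t)$, where

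$$f_*(x)=G\big(c_1(x_1),\dots,c_r(x_r)\big).$$

We assume that classes are *distinguishable*: any two classes in one channel give different values of $G$ for some choice of the other classes. Let $\mathcal Y$ be the range of $G$. Let $\tau$ be the smaller of $1$ and the least gap between elements of $\mathcal Y$.

For $S\subseteq[r]$, let $x^S$ agree with $x'$ on $S$ and with $x$ elsewhere. The *mixed difference* of a function $f$ is

$$\Delta f(x,x')=\sum_{S\subseteq[r]}(-1)^{|S|}f(x^S).$$

We call $G$ *interacting* if $\Delta G$ is not identically zero. Equivalently, $G$ is not a sum of functions that each ignore a channel. The product, the maximum and the sum modulo 10 of digits are interacting. The ordinary sum is not.

**Networks.** An MLP of depth $L$ and width $m$ has $L$ affine layers, with an activation between consecutive layers.

- A *per-channel network* has ReLU MLPs $\phi_s:\mathbb R^d\to\mathbb R^m$ and a product readout: $f_\theta(x)=\sum_{\ell=1}^m\prod_{s=1}^r\phi_s(x_s)_\ell$. For $r=2$ this is a two-tower model.
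- A *cross-channel network* is one MLP $\mathbb R^{rd}\to\mathbb R$ applied to the concatenated input. Its activation $\sigma$ is ReLU, softplus, GELU or SiLU. We call the last three *smooth*.

The first-layer column $w_{s,i}\in\mathbb R^m$ of a feature is its *embedding*. The remaining $O(m^2)$ parameters $\psi$ form the *head*. Thus $f_\theta(x)=F_\psi(w_{1,x_1},\dots,w_{r,x_r})$. In a cross-channel network, $F_\psi$ depends only on the sum of its arguments.

**Algorithm and loss.** The objective is

$$J(\theta)=\mathcal L(\theta)+\lambda\|\theta\|^2,\qquad \mathcal L(\theta)=\sum_{t=1}^n\big(f_\theta(x^t)-y^t\big)^2 .$$

The *minimizer* $\hat\theta$ is any global minimizer of $J$. The *sample* $\tilde\theta$ is drawn from the density proportional to $e^{-nJ(\theta)}$, the stationary law of Langevin dynamics on $J$ at temperature $1/n$. Neither learner is told $G$, $Q$ or $\pi$.

**Choice of parameters.** We keep $r,\alpha,Q,\pi,G,L$ fixed and take $\lambda=n^{-\kappa}$ for a constant $\kappa\ge10$. We assume $d\ge n$, so the networks are overparametrized. Unless stated otherwise, $m\to\infty$ and $m=n^{o(1)}$.

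**Performance measurement.** Let $I_k=\{k+1,\dots,2k\}$ and let $\mathcal D_k$ be uniform on $I_k^r$. The out-of-distribution error is

$$\mathrm{Err}_k(f)=\mathbb E_{x\sim\mathcal D_k}\min\{1,|f(x)-f_*(x)|\}.$$

A *scale* is a number $\gamma\in(0,1)$, and at scale $\gamma$ we always put $k=\lceil n^\gamma\rceil$. A learner:

- *memorizes* if its largest training residual tends to $0$ in probability;
- *composes* at scale $\gamma$ if $\mathrm{Err}_k\to0$ in probability;
- *fails* at scale $\gamma$ if w.h.p. $\mathrm{Err}_k$ is at least a positive constant;
- has *horizon* $\gamma^*$ if it composes at all scales below $\gamma^*$ and fails at all scales above $\gamma^*$.

**Claim 1 (Baselines).** *Every learner fails at all scales above $1/\alpha$. Suppose that $G$ is interacting and that the kernel $\mathcal K(x,x')$ depends only on the set of channels where $x$ and $x'$ agree. Then any interpolator of the form $\sum_ta_t\mathcal K(x^t,\cdot)$ has horizon $1/(r\alpha)$.*

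## 3 The solution and the architecture decide what is composed

We state the results for minimizers first and then for samples.

### 3.1 Minimizers

**Theorem 2 (Per-channel minimizer).** *Let $G$ be interacting and $L\ge1$. The per-channel minimizer memorizes and has horizon $\gamma_r$. The failure above $\gamma_r$ also holds for every $\lambda>0$, for the exact minimum-norm interpolator, and for widths $m\to\infty$ of any size.*

So depth does not move the threshold, and neither more width nor a different weight decay can raise it. The proof shows that $\Delta f_{\hat\theta}$ tends to zero on the test distribution: the network behaves as though the $r$ rare features had no joint effect. Setting $r=1$ in the formula gives $1/\alpha$, the exponent of the linear theory.

Ordinary fully connected networks also stop early.

**Theorem 3 (Cross-channel minimizer).** *Let $G$ be interacting, $L\ge2$ and $\sigma$ smooth. The cross-channel minimizer memorizes, composes at all scales below $\gamma_r$, and fails at all scales above*

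$$\bar\gamma=\max_{q\in[r]}\ \gamma_q\,\frac{L-1+1/r}{L-1+1/q}.$$

*We always have $\bar\gamma<1/\alpha$. If $r(r-1)(L-1)(\alpha-1)\le1$, then $\bar\gamma=\gamma_r$.*

The exponent is therefore exact when $\alpha$ is close to the classical Zipf value $1$.

### 3.2 Samples

Call the first $k_0=\lceil\ln n\rceil$ features of each channel *anchors*. A training example of a feature is *anchored* if all its other channels show anchors. A feature is *determined* if, given $G$ and the classes of the anchors, only one class for it fits the labels of its anchored examples. These notions are used only in the analysis.

**Theorem 4 (Per-channel sample).** *Let $G$ be any rule and $L\ge3$. The per-channel sample memorizes and has the following properties.*

1. *Its horizon is $1/\alpha$.*
2. *Suppose $G$ is injective in each argument. Draw each $x_s$ independently and uniformly from the features that occur exactly once in channel $s$. Then $f_{\tilde\theta}(x)-f_*(x)\to0$ in probability.*
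3. *More generally, let $A_1,\dots,A_r\subseteq[d]$ be functions of $X$ with sizes at least $n^{c}$ w.h.p., for a constant $c>0$. For $x$ uniform on $A_1\times\dots\times A_r$ and every $\delta>0$,*
$$\mathbb P\big(\text{all features of $x$ are determined and }|f_{\tilde\theta}(x)-f_*(x)|>\delta\big)\to0 .$$

*The same holds if the product readout is replaced by a trainable two-layer ReLU network of width $m$ on $(\phi_1,\dots,\phi_r)$.*

Item 2 covers the ordinary sum, the modular sum, and multiplication in any finite group whose elements are coded by distinct reals. It extends one-shot composition to a network that learns the rule itself. The rule is fixed and is not drawn from the prior, so the theorem is not an instance of Bayes optimality.

Separate encoders are essential.

**Theorem 5 (Cross-channel sample).** *Let $G$ be any rule, $L\ge4$, and $\sigma$ any of the four activations. The cross-channel sample memorizes, composes at all scales below $\gamma_r$, and fails at all scales above $\gamma_2=1/(2\alpha-1)$.*

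For the sum of three digits, Theorems 4 and 5 prove a separation of the kind that Zhou, Ma and Ge observed between their per-channel and cross-channel ResNets.

## 4 Proof idea

**Minimizers.** Split the ranks into a constant number of bands, and split the inputs into cells according to the band of each coordinate. Give every cell a subnetwork that knows only the features occurring in that cell. A cell of frequent features involves few features because its bands are short. A cell of rare features involves few because it contains few examples. The two bounds meet at $n^{\gamma_r}$.

A per-channel network can thus memorize everything with squared norm about $n^{\gamma_r/L}$. An interaction among features of rank $k$ requires squared norm of order $k^{1/L}$, which the minimizer does not spend.

**Per-channel samples.** Let $\mu$ be the Gaussian distribution defined by the weight decay term. Some head reads a Gaussian embedding as a random class with law $\pi$ and then applies $G$. Only $O(m^2)$ parameters need to be specified to obtain this head. We deduce that the law of $\tilde\theta$, averaged over the hidden classes, is at most $e^{n^{o(1)}}\mu$.

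Every event that is exponentially unlikely under $\mu$ is therefore unlikely for $\tilde\theta$. Under $\mu$, frequent and rare features have identically distributed embeddings. The training set contains all combinations of frequent features and forces the network to obey the rule on them. It must then obey the rule on rare features too.

**Cross-channel samples.** A cross-channel network can fit the data by giving special embeddings to about $n^{\gamma_2}$ features and leaving the rest Gaussian. The same argument then shows that embeddings beyond this rank look Gaussian. But the head sees only their sum. We prove that a sum of independent Gaussian vectors cannot determine a discrete rule applied to the summands, in any dimension.

## 5 Conclusions

When the composition rule must be learned, memorizing a feature does not imply being able to compose it. A minimum-norm per-channel network needs to see a feature together with equally rare ones. A typical per-channel network needs only enough examples to identify the feature.

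The results concern exact minimizers and exact samples, and make no claim about the time needed to find them. They assume noiseless labels, one-hot inputs and classes independent of frequency. Apart from the failure part of Theorem 2, they are stated for width $n^{o(1)}$. Three cases remain open: the exact exponent in Theorem 3 when $\bar\gamma>\gamma_r$, the exact exponent in Theorem 5 for $r\ge3$, and cross-channel ReLU minimizers.

## Appendix A. Proofs for minimizers

### A.1 Proof overview

Fix a small constant $\eta>0$. Constants in this appendix may depend on it. The first lemma describes the training set by a few small boxes.

**Lemma A.1 (Structure of the training set).** *W.h.p. there is a function $f^\circ$ that equals $f_*$ on all training inputs and is a sum of $O(1)$ terms $g\prod_s\mathbf 1[x_s\in U_s]$. In each term, $g\in\mathcal Y$, the sets $U_s$ are nonempty, and*

$$\prod_{s\in S}|U_s|\le n^{q(\gamma_q+\eta)}\qquad\text{for all }S\subseteq[r]\text{ with }|S|=q\ge1 .$$

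Networks can implement these boxes with small weights. Put

$$\omega=\max_{q\in[r]}\frac{\gamma_q}{2(L-1+1/q)},\qquad\text{so that}\qquad \bar\gamma=2\omega\,(L-1+1/r).$$

**Lemma A.2 (Cheap memorization).** *W.h.p. the following networks of width $O(1)$ exist.*

1. *A per-channel network $\theta^\circ$ with $\mathcal L(\theta^\circ)=0$ and $\|\theta^\circ\|^{2L}\lesssim n^{\gamma_r+\eta}$.*
2. *For smooth $\sigma$ and $L\ge2$, a cross-channel network $\theta^\circ$ with $\mathcal L(\theta^\circ)\le\lambda$ and $\|\theta^\circ\|\lesssim n^{\omega+2r\eta}$.*

Small weights rule out interactions among many features.

**Lemma A.3 (Interactions need large weights).** *Let $R\ge\max\{1,\|\theta\|\}$ and let $x,x'\sim\mathcal D_k$ be independent. At every width,*

$$\mathbb E|\Delta f_\theta(x,x')|\lesssim\begin{cases}R^{rL}\,k^{-r/2}&\text{for a per-channel network,}\\ R^{r(L-1)+1}\,k^{-r/2}&\text{for a smooth cross-channel network.}\end{cases}$$

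### A.2 Proof of main results

*Proof of Theorems 2 and 3.* Since $m\to\infty$, we can pad $\theta^\circ$ with zeros to width $m$. Put $R=n^{(\gamma_r+\eta)/(2L)}$ in the per-channel case and $R=n^{\omega+2r\eta}$ in the cross-channel case. For small $\eta$ we have $R\le n$. Lemma A.2 gives $J(\hat\theta)\le J(\theta^\circ)\lesssim\lambda R^2$, and therefore

$$\|\hat\theta\|\lesssim R,\qquad \mathcal L(\hat\theta)\lesssim n^{2-\kappa}.$$

So $\hat\theta$ memorizes, and it composes below $\gamma_r$ by Lemma C.1.

By Lemma A.3, $\mathbb E|\Delta f_{\hat\theta}|\lesssim(n^{\gamma_r+\eta}/k)^{r/2}$ in the per-channel case. In the cross-channel case, $\mathbb E|\Delta f_{\hat\theta}|\lesssim(n^{\bar\gamma+4rL\eta}/k)^{r/2}$. At a scale above $\gamma_r$, respectively $\bar\gamma$, the bound tends to zero once $\eta$ is small enough. Lemma C.2 gives failure.

In the per-channel case $\theta^\circ$ interpolates exactly. Hence $\|\hat\theta\|\le\|\theta^\circ\|$ for every $\lambda>0$, and likewise for the minimum-norm interpolator. The failure argument uses no upper bound on $m$. This completes the proof of Theorem 2.

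It remains to check the statements about $\bar\gamma$. The term $q=1$ is below $\gamma_1=1/\alpha$ because $r\ge2$. Each other term is at most $\gamma_q<1/\alpha$. Finally,

$$(L-1+1/q)/\gamma_q=L+\alpha-2+1/q+q(L-1)(\alpha-1).$$

This is nonincreasing on $[r]$ when $r(r-1)(L-1)(\alpha-1)\le1$. In that case the maximum defining $\bar\gamma$ is attained at $q=r$. ∎

### A.3 Detailed proofs

*Proof of Lemma A.1.* Let $h=\lceil1/\eta\rceil$. For $0\le b<h$, band $b$ consists of the ranks in $[n^{b\eta},n^{(b+1)\eta})$. Band $h$ consists of all remaining ranks. A cell is a product of bands $b_1,\dots,b_r$.

The expected number of training inputs in a cell is $O(n^{1-(\alpha-1)\eta\sum_sb_s})$, and there are $O(1)$ cells. By Markov's inequality, w.h.p. every cell contains at most $n^{1+\eta-(\alpha-1)\eta\sum_sb_s}$ training inputs.

Fix a cell, and let $V_s$ be the set of features that its training inputs show in channel $s$. Fix $S$ of size $q$ and put $u=(\eta/q)\sum_{s\in S}b_s$. We bound the geometric mean of $(|V_s|)_{s\in S}$ in two ways.

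- We have $|V_s|\le n^{(b_s+1)\eta}$, where for $b_s=h$ we use $|V_s|\le n$. So the geometric mean is at most $n^{u+\eta}$.
- Each $|V_s|$ is at most the number of training inputs in the cell. So the geometric mean is at most $n^{1-(\alpha-1)qu+\eta}$.

Since $\min\{u,1-(\alpha-1)qu\}\le\gamma_q$, we obtain $\prod_{s\in S}|V_s|\le n^{q(\gamma_q+\eta)}$.

For each cell and each $j\in[Q]^r$, take the term with $g=G(j)$ and $U_s=\{i\in V_s:c_s(i)=j_s\}$. Drop the terms with an empty $U_s$. Every training input activates exactly one term, whose coefficient is its label. ∎

*Proof of Lemma A.2.* We implement each term of $f^\circ$ with its own neurons.

**Item 1.** Define $\rho$ by $\rho^{2L}=(\prod_s|U_s|)^{1/r}$, so that $\rho^{2L}\le n^{\gamma_r+\eta}$. In encoder $s$ use one path of neurons without biases. Its first-layer row is $\rho\mathbf 1_{U_s}/\sqrt{|U_s|}$ and its later weights equal $\rho$. All signals are nonnegative, so the path outputs $\rho^L\mathbf 1[x_s\in U_s]/\sqrt{|U_s|}$. The product over $s$ is $\prod_s\mathbf 1[x_s\in U_s]$. Multiply the last layer of the first path by $g$. The squared norm is $O(\rho^2)$.

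**Item 2.** The activation is not a polynomial, and all its derivatives of positive order are bounded. For $q\in\{1,r\}$ choose $\zeta_q$ with $\sigma^{(q)}(\zeta_q)\ne0$. Given a constant $D\ge r$, solve the Vandermonde system

$$\sum_{i=0}^D a_{q,i}\,i^\ell=\mathbf 1[\ell=q]\,\frac{q!}{\sigma^{(q)}(\zeta_q)},\qquad 0\le\ell\le D .$$

Taylor's theorem gives

$$P_q(z):=\sum_{i=0}^Da_{q,i}\,\sigma(\zeta_q+iz)=z^q+O(|z|^{D+1}).$$

Let $\rho=n^\omega$ and $t_s=n^{-\eta}\min\{1,\rho^{L-1}/\sqrt{|U_s|}\}$. The definition of $\omega$ gives $n^{q\gamma_q/2}\le\rho^{q(L-1)+1}$ for all $q\in[r]$. Apply Lemma A.1 to the set of channels where the minimum is below $1$. This gives

$$1\Big/\prod_st_s\le n^{2r\eta}\rho,$$

which also holds if that set is empty.

Define the signals

$$z_s^{(1)}=t_s\rho^{-(L-2)}\mathbf 1[x_s\in U_s],\qquad z_s^{(l+1)}=\rho\,P_1\big(z_s^{(l)}\big)\quad(1\le l\le L-2).$$

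The first is a linear function of the input whose coefficient vector has norm at most $\rho$. Hidden layer $l$ evaluates the $P_1$ in the recursion. By induction all signals are $O(n^{-\eta})$, and

$$z_s^{(L-1)}=t_s\mathbf 1[x_s\in U_s]\,\big(1+O(n^{-\eta D})\big).$$

The last hidden layer multiplies these signals using the identity

$$\prod_sz_s=\frac1{2^rr!}\sum_{\epsilon\in\{\pm1\}^r}\Big(\prod_s\epsilon_s\Big)\Big(\sum_s\epsilon_sz_s\Big)^r,$$

with $P_r$ in place of the $r$-th power. The output layer multiplies the result by $g/\prod_st_s$.

The output differs from the desired term by $O(n^{2r\eta}\rho\,n^{-\eta D})$ on every input. For a large enough constant $D$ this is at most $n^{-\kappa}$, so $\mathcal L(\theta^\circ)\le\lambda$ for large $n$. There are $O(1)$ neurons and their biases are $O(1)$. First-layer rows have norm $O(\rho)$, and all other weights are $O(n^{2r\eta}\rho)$. ∎

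*Proof of Lemma A.3.* Let $u_s=w_{s,x_s}-w_{s,x'_s}$. These vectors are independent across $s$. Since $\sum_i\|w_{s,i}\|^2\le R^2$, Cauchy–Schwarz gives $\mathbb E\|u_s\|\le2R/\sqrt k$.

In a per-channel network, each encoder is $R^{L-1}$-Lipschitz in the embedding. Therefore

$$|\Delta f_\theta|=\Big|\sum_\ell\prod_s\big(\phi_s(x_s)-\phi_s(x'_s)\big)_\ell\Big|\le\prod_s\|\phi_s(x_s)-\phi_s(x'_s)\|\le R^{r(L-1)}\prod_s\|u_s\|.$$

Taking expectations proves the first bound.

In a cross-channel network, let $H_l(z)$ be the output of hidden layer $l$ as a function of the sum $z$ of the embeddings. We claim that for $1\le q\le r$ its $q$-th derivative has multilinear operator norm $O(R^{q(l-1)})$.

For $l=1$, this follows from the boundedness of $\sigma^{(q)}$ and the inequality $\|a\odot b\|\le\|a\|\|b\|$ for entrywise products. By the chain rule, $D^qH_{l+1}$ is a sum over partitions of $[q]$. A partition with blocks of sizes $q_1,\dots,q_j$ contributes the entrywise product of a vector of values of $\sigma^{(j)}$ with the vectors $W_{l+1}D^{q_i}H_l$, where $W_{l+1}$ is the weight matrix. Its norm is $O(R^{j+q(l-1)})=O(R^{ql})$. This proves the claim.

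The output therefore has $r$-th derivative $O(R^{1+r(L-2)})$ in $z$. Up to sign, $\Delta f_\theta$ is an integral over $[0,1]^r$ of this derivative applied to $(u_1,\dots,u_r)$. Hence $|\Delta f_\theta|\lesssim R^{1+r(L-2)}\prod_s\|u_s\|$, and taking expectations proves the second bound. ∎

## Appendix B. Proofs for samples

### B.1 Proof overview

Throughout this appendix the networks are those of Theorems 4 and 5. Let $\mu=\mathcal N(0,vI)$ on parameter space, where $v=1/(2n\lambda)=n^{\kappa-1}/2$. Write $\mathcal L_y$ for the loss with label vector $y$. The sample has density $e^{-n\mathcal L_y}/Z(y)$ with respect to $\mu$, where $Z(y)=\int e^{-n\mathcal L_y}\,d\mu$.

Call a set $T$ of features seen in training a *cover* if every training input has at most one feature outside $T$.

**Lemma B.1 (Planting).** *For large $n$, every $X$ and every $y$, we have $Z(y)\ge e^{-K}\,\mathbb P(y\mid X)$. Here $K=O(m^2\ln^2n)$ for per-channel networks, and $K=O((m^2+|T|)\ln^2n)$ for cross-channel networks and any cover $T$.*

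This lets us transfer statements from $\mu$ to the sample.

**Lemma B.2 (Transfer).** *Let $\mathcal E$ be a set of parameters that may depend on $X$ but not on the hidden classes. For large $n$,*

$$\mathbb P(\tilde\theta\in\mathcal E\mid X)\le2e^K\mu(\mathcal E).$$

*We may take $K=n^{o(1)}$ for per-channel networks, and w.h.p. $K\le n^{\gamma_2+o(1)}$ for cross-channel networks. In both cases $\tilde\theta$ memorizes and composes at all scales below $\gamma_r$.*

The last lemma is the obstruction for cross-channel networks.

**Lemma B.3 (Gaussian sums hide classes).** *For every $\beta>0$ there is $\varepsilon_0=\varepsilon_0(\beta,Q,r)>0$ such that the following holds in every dimension $m$. Let $w_1,\dots,w_r$ be independent standard Gaussian vectors in $\mathbb R^m$. Let $\hat c_s:\mathbb R^m\to[Q]$ be measurable, with $\mathbb P(\hat c_s(w_s)=j)\ge\beta$ for all $s$ and $j$. Then every measurable $h$ satisfies*

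$$\mathbb P\Big(h(w_1+\dots+w_r)\ne G\big(\hat c_1(w_1),\dots,\hat c_r(w_r)\big)\Big)\ge\varepsilon_0 .$$

By scaling, the lemma also holds for $\mathcal N(0,vI)$.

### B.2 Proof of main results

*Proof of Theorem 4.* Memorization is part of Lemma B.2. We prove item 3 first.

**Item 3.** We may assume $\delta<\tau/2$. We may also remove the anchors from the sets $A_s$, since this affects an $o(1)$ fraction of the tuples.

Let $\chi$ be any assignment of classes to the anchors. Given the head and the anchor embeddings, call a tuple of vectors $(w_1,\dots,w_r)$ *$\chi$-consistent* if some $j\in[Q]^r$ satisfies both conditions below.

- (i) $|F_\psi(w_1,\dots,w_r)-G(j)|\le\delta$.
- (ii) Place $w_s$ in any channel $s$ and any anchors in the other channels. The output is within $\delta$ of the value of $G$ at $j_s$ and the $\chi$-classes of those anchors.

Let $u(\chi)$ be the probability that $r$ fresh $\mathcal N(0,vI)$ vectors are not $\chi$-consistent. Let $u_A(\chi)$ be the fraction of tuples in $\prod_sA_s$ whose embeddings are not $\chi$-consistent. Define $u_H(\chi)$ in the same way for $H^r$, where $H=\{k_0+1,\dots,\lfloor n^{1/(2r\alpha)}\rfloor\}$.

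Work under $\mu$, and condition on the head and the anchor embeddings. Both $u_A(\chi)$ and $u_H(\chi)$ have mean $u(\chi)$. Changing one embedding in channel $s$ changes them by at most $1/|A_s|$ and $1/|H|$, respectively. There are $Q^{rk_0}=n^{O(1)}$ assignments $\chi$. McDiarmid's inequality and a union bound give

$$\mu\big(\exists\chi:\ |u_A(\chi)-u_H(\chi)|>\delta\big)\le\exp(-n^{\Omega(1)}).$$

This event does not involve the hidden classes. By Lemma B.2, w.h.p. it does not occur for $\tilde\theta$.

Now let $\chi$ be the true assignment. Every input whose ranks are all at most $n^{1/(2r\alpha)}$ has probability $\Omega(n^{-1/2})$. So w.h.p. all these inputs occur in training and are fitted within $\delta$. The true classes then witness (i) and (ii) for every tuple in $H^r$. Thus $u_H(\chi)=0$, and so $u_A(\chi)\le\delta$.

Take a $\chi$-consistent tuple $x\in\prod_sA_s$ whose features are determined, and let $j$ be its witness. On an anchored example of $x_s$, the output is within $\delta$ of the label. By (ii), it is also within $\delta$ of the value that $G$ assigns using $j_s$. Since $2\delta<\tau$, that value equals the label. Hence $j_s=c_s(x_s)$ for every $s$, and (i) gives $|f_{\tilde\theta}(x)-f_*(x)|\le\delta$.

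The probability in item 3 is therefore at most $\delta+o(1)$. It can only grow when $\delta$ decreases, and $\delta$ can be arbitrarily small. So it tends to zero.

**Item 1.** Let $\gamma<1/\alpha$ and $A_s=I_k$. W.h.p. the anchors of each channel include every class. An input made of one feature of $I_k$ and $r-1$ anchors has probability $\Omega(k^{-\alpha}k_0^{-r\alpha})\ge n^{-1+\Omega(1)}$. So w.h.p. all such inputs occur in training. By distinguishability, every feature of $I_k$ is then determined, and item 3 gives composition. Claim 1 gives failure above $1/\alpha$.

**Item 2.** Let $A_s$ be the set of features that occur once in channel $s$. To bound its size, take a scale slightly above $1/\alpha$. The number of examples with $x_s\in I_k$ is binomial with mean $\asymp nk^{1-\alpha}=n^{\Omega(1)}$. Each such example shares this feature with another example with probability at most $np_k=o(1)$. Chebyshev's and Markov's inequalities give $|A_s|\ge n^{\Omega(1)}$ w.h.p.

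Condition on channel $s$ of $X$. The one example of a feature in $A_s$ is anchored with probability $1-O(k_0^{1-\alpha})=1-o(1)$. By injectivity, one anchored example determines the feature. Now apply item 3. ∎

*Proof of Theorem 5.* By Lemma B.2, it remains to prove failure at a scale $\gamma>\gamma_2$. Put $\beta=\pi_{\min}/2$, and let $\varepsilon_0$ be the constant of Lemma B.3 for $\beta/2$. Set

$$C_0=r(Q/\beta)^{r-1},\qquad\varepsilon=\frac{\min\{\beta/4,\varepsilon_0/2\}}{C_0+1}.$$

Let $h(z)$ be the output of the head when the embeddings sum to $z$, rounded to the nearest element of $\mathcal Y$. An assignment of classes to $I_k$ in each channel is *balanced* if every class receives at least $\beta k$ features in every channel. Let $\mathcal E$ be the set of parameters for which some balanced assignment $c'$ satisfies

$$h\Big(\sum_sw_{s,x_s}\Big)=G\big(c'_1(x_1),\dots,c'_r(x_r)\big)\tag{1}$$

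for all but an $\varepsilon$ fraction of $x\in I_k^r$. We show that $\mu(\mathcal E)\le e^{-\Omega(k)}$.

**Step 1: decoding classes from embeddings.** Given representatives $b_{s,j}\in I_k$ for $s\in[r]$ and $j\in[Q]$, define a decoder $\hat c_s$ as follows. Let $\hat c_s(w)$ be the class $j_s$ such that

$$h\Big(w+\sum_{s'\ne s}w_{s',b_{s',j_{s'}}}\Big)=G(j_1,\dots,j_r)\quad\text{for all }(j_{s'})_{s'\ne s}.$$

By distinguishability there is at most one such class. If there is none, put $\hat c_s(w)=1$. The decoders depend only on the head and the embeddings of the representatives.

Suppose $\theta\in\mathcal E$ with witness $c'$. Choose each $b_{s,j}$ independently and uniformly among the features of $c'$-class $j$ in channel $s$. A feature is decoded as its $c'$-class unless one of its $Q^{r-1}$ test inputs violates (1). For a uniformly random feature, each test input is uniform on a subset of $I_k^r$ of density at least $\beta^{r-1}$. It therefore violates (1) with probability at most $\varepsilon\beta^{-(r-1)}$.

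So for some choice of representatives, the fractions of wrongly decoded features in the $r$ channels sum to at most $C_0\varepsilon$. For this choice:

- (a) every decoded class has frequency at least $3\beta/4$ in every channel;
- (b) equation (1), with decoded classes in place of $c'$, fails on at most an $\varepsilon_0/2$ fraction of $I_k^r$.

**Step 2: the decoders are unlikely to work.** Fix the representatives. Under $\mu$, condition on their embeddings and on the head. Then $h$ and the decoders are fixed, and the other embeddings are i.i.d. Gaussian.

By Lemma B.3, either some decoded class has Gaussian probability below $\beta/2$, or (1) with decoded classes fails with Gaussian probability at least $\varepsilon_0$. The frequencies in (a) and (b) have means within $O(1/k)$ of these probabilities, and one embedding changes them by at most $1/k$. By McDiarmid's inequality, (a) and (b) hold together with probability $e^{-\Omega(k)}$. A union bound over at most $k^{rQ}$ choices of representatives gives $\mu(\mathcal E)\le e^{-\Omega(k)}$.

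**Step 3: transfer.** W.h.p. $K\le n^{\gamma_2+o(1)}=o(k)$, so Lemma B.2 gives $\tilde\theta\notin\mathcal E$ w.h.p. The true assignment is balanced w.h.p. Hence the rounded prediction is wrong on more than an $\varepsilon$ fraction of $I_k^r$, and $\mathrm{Err}_k\ge\varepsilon\tau/2$. ∎

### B.3 Detailed proofs

*Proof of Lemma B.1.* For each assignment $c$ of classes to the features seen in $X$, we construct a set $\Theta_c$ of parameters. These sets will be disjoint and satisfy $\mu(\Theta_c)\ge e^{1-K}\mathbb P(c)$. Every network in $\Theta_c$ will fit the labels generated by $c$ to within $1/n$, so that $e^{-n\mathcal L_y}\ge e^{-1}$. Summing over the assignments that generate $y$ then proves the lemma.

**Embeddings.** Put $a=n^2$ and $B=\sqrt v\ln n$, and note that $a/\sqrt v=O(n^{-5/2})$. Choose $-\infty=\nu_0<\nu_1<\dots<\nu_Q=\infty$ so that $\mathcal N(0,v)$ gives mass $\pi_j$ to $(\nu_{j-1},\nu_j)$. The finite thresholds are $O(\sqrt v)$.

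An embedding is *ordinary of class $j$* if its first coordinate lies in $(\nu_{j-1}+2a,\nu_j-2a)$ and all its coordinates lie in $[-B,B]$. For large $n$ this has probability at least $\pi_j(1-n^{-2})$.

For cross-channel networks, reserve one further coordinate for each pair $(s,j)\in[r]\times[Q]$. An embedding in channel $s$ is *marked of class $j$* if:

- its first coordinate lies in $[-a/r,a/r]$;
- its coordinate $(s,j)$ lies in $[3rB,4rB]$;
- all its other coordinates lie in $[-B,B]$.

This has probability $e^{-O(\ln^2n)}$.

In $\Theta_c$, every seen feature has an embedding of its assigned class. In the cross-channel case the features in $T$ are marked. All other seen features are ordinary, and unseen features are unrestricted. The sets $\Theta_c$ are thus disjoint. At most $rn$ features are seen, so these conditions have probability at least $\mathbb P(c)/2$ in the per-channel case, and at least $e^{-O(|T|\ln^2n)}\mathbb P(c)/2$ in the cross-channel case.

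**Per-channel head.** Define

$$R_\nu(z)=\frac{\mathrm{ReLU}(z-\nu)-\mathrm{ReLU}(z-\nu-a)}a,\qquad O_j=R_{\nu_{j-1}}-R_{\nu_j},$$

with $R_{-\infty}=1$ and $R_\infty=0$. The functions $O_j$ are nonnegative and sum to $1$, and $O_j=1$ on $(\nu_{j-1}+a,\nu_j)$.

In each encoder, the first hidden layer passes on the first coordinate $z$ of the embedding, using bias $B$. The second hidden layer evaluates the ReLUs above, and further hidden layers copy them. The last layer can output any affine function of the $O_j(z)$, which are the class indicators.

For each $j\in[Q]^r$, use one output coordinate. In it, encoder $s$ outputs $O_{j_s}$, multiplied by $G(j)$ if $s=1$. The product readout then returns the label exactly. A two-layer readout can instead compute $\sum_jG(j)\,\mathrm{ReLU}(\sum_sO_{j_s}-r+1)$, where the $s$-th summand comes from encoder $s$.

**Cross-channel head.** First take $\sigma=\mathrm{ReLU}$. Let $z$ be the sum of the embeddings of a training input. Its coordinates are at least $-rB$, so the first hidden layer can pass them on using bias $rB$. The second hidden layer provides

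$$O_j=O_j(z_1),\qquad M_{s,j}=R_{rB}(z_{(s,j)}),\qquad E_s=1-\sum_jM_{s,j}.$$

If channel $s$ shows a marked feature of class $j$, then $z_{(s,j)}\ge2rB\ge rB+a$. Otherwise $z_{(s,j)}\le rB$. So $M_{s,j}$ is the indicator of this event, and $E_s$ indicates that channel $s$ shows an ordinary feature.

Since $T$ is a cover, at most one feature is ordinary. If there is one, $z_1$ is within $a$ of its first coordinate, so the $O_j$ indicate its class. In all cases the label equals

$$\sum_{j\in[Q]^r}G(j)\Big[\prod_sM_{s,j_s}+\sum_sE_s\,O_{j_s}\prod_{s'\ne s}M_{s',j_{s'}}\Big].$$

Each product has factors in $[0,1]$, of which at most one is not binary. Such a product of $q$ factors equals the ReLU of their sum minus $(q-1)$. The third hidden layer computes $a$ times each product, and further hidden layers copy these values. The output weights are $G(j)/a$.

This head uses $O(1)$ neurons, with weights $O(1)$ between hidden layers. Each smooth activation is Lipschitz and lies within a constant of ReLU. Using it in place of ReLU changes each of these neurons by $O(1)$, and changes the output by $O(1/a)=O(n^{-2})$.

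**Mass of the head.** In both constructions, set the unused head entries to zero. All head entries are then $O(B)$. By the Lipschitz bound (2) in Appendix C, there is a constant $C$ such that moving each entry by at most $n^{-C}$ keeps all training residuals below $1/n$. We require the head in $\Theta_c$ to lie in this box. Each entry does so with probability $e^{-O(\ln^2n)}$, and there are $O(m^2)$ entries. ∎

*Proof of Lemma B.2.* Given $X$, Lemma B.1 bounds the density of $\tilde\theta$ with respect to $\mu$:

$$\sum_y\mathbb P(y\mid X)\frac{e^{-n\mathcal L_y(\theta)}}{Z(y)}\le e^K\prod_{t=1}^n\sum_{g\in\mathcal Y}e^{-n(f_\theta(x^t)-g)^2}\le e^K\big(1+|\mathcal Y|e^{-n\tau^2/4}\big)^n\le2e^K .$$

The middle step uses that at most one element of $\mathcal Y$ is at distance less than $\tau/2$ from any given number.

For the cover, take the seen features of rank at most $n^{\gamma_2}$, together with all features of the training inputs that have at least two ranks above $n^{\gamma_2}$. The expected number of such inputs is $O(n^{1-2\gamma_2(\alpha-1)})=O(n^{\gamma_2})$. So w.h.p. $|T|\le n^{\gamma_2}\ln n$, which gives the stated bound on $K$.

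Let $N$ be the number of seen features. Then $\mathbb EN\le r\sum_i\min\{1,np_i\}\lesssim n^{1/\alpha}$. At most $Q^N$ label vectors have positive probability given $X$. Lemma B.1 therefore gives, for every $u>0$,

$$\mathbb P\big(\mathcal L(\tilde\theta)>u\mid X\big)\le e^KQ^Ne^{-nu}.$$

W.h.p. $K+N\le n^{1/\alpha+o(1)}$. Taking $u=n^{-(1-1/\alpha)/2}$ proves memorization.

At any scale, the head and the embeddings of $I_k$ have $n^{O(1)}$ entries in total. Under $\mu$, each exceeds $n\sqrt v$ in absolute value with probability at most $2e^{-n^2/2}$. By the density bound, w.h.p. none does so for $\tilde\theta$. Lemma C.1 now gives composition below $\gamma_r$. ∎

*Proof of Lemma B.3.* Let $\varepsilon$ be the probability in the statement. We exchange a small Gaussian component between channels 1 and 2, which preserves the sum. If $\varepsilon$ were small, a change of class in one channel would often have to be matched by a change in the other. Hypercontractivity shows that matched changes are too rare.

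Let $z_1,z_2,g,g',g'',w_3,\dots,w_r$ be independent standard Gaussian vectors. For $t\in[0,1/100]$ and $s\in\{1,2\}$, put

$$W_s(g)=\sqrt{1-t}\,z_s+\sqrt t\,g,\qquad C_s(g)=\hat c_s(W_s(g)),\qquad E_s=\{C_s(g)\ne C_s(g')\}.$$

**Step 1: choosing $t$.** The vectors $W_s(g)$ and $W_s(g')$ have correlation $1-t$. Expanding the class indicators in Hermite polynomials gives

$$\mathbb P(E_s)=\sum_{\ell\ge1}\big(1-(1-t)^\ell\big)a_{s,\ell},$$

where $a_{s,\ell}\ge0$ and $\sum_{\ell\ge1}a_{s,\ell}=1-\sum_j\mathbb P(\hat c_s=j)^2\ge\beta$. So $\mathbb P(E_s)$ is continuous in $t$, vanishes at $t=0$, and is at least $\beta t$.

Given $\delta\in(0,\beta/100]$, we can therefore fix $t$ such that $\max_s\mathbb P(E_s)=\delta$. After exchanging the two channels if necessary, $\mathbb P(E_1)=\delta$.

**Step 2: matched changes are rare.** Let $e_s(g)=\mathbb P(E_s\mid g)$. The event $E_s$ is a function of the independent standard Gaussian vectors

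$$U=\frac{g-g'}{\sqrt2},\qquad V=\frac{W_s(g)+W_s(g')}{\sqrt{4-2t}}.$$

We have $\mathbb E[g\mid U,V]=\rho\xi$, where $\xi$ is a standard Gaussian linear combination of $U$ and $V$, and

$$\rho^2=\frac12+\frac t{4-2t}\le\frac23 .$$

The remainder $g-\rho\xi$ is independent of $(U,V)$. So $e_s(g)=\mathbb E[\varphi(\xi)\mid g]$, where $\varphi(\xi)=\mathbb P(E_s\mid\xi)\in[0,1]$. Lemma C.4(1) gives

$$\|e_s\|_2\le\|\varphi\|_{5/3}\le\delta^{3/5}.$$

On $E_2$, the class $C_2(g'')$ differs from $C_2(g)$ or from $C_2(g')$. Using the symmetry between $g$ and $g'$, and then conditional independence given $g$, we get

$$\mathbb P(E_1\cap E_2)\le2\,\mathbb P\big(E_1,\ C_2(g)\ne C_2(g'')\big)=2\,\mathbb E[e_1(g)e_2(g)]\le2\delta^{6/5}.$$

**Step 3: changes that matter are more frequent.** There are classes $i\ne i'$ with $\mathbb P(C_1(g)=i,\ C_1(g')=i')\ge\delta/Q^2$. By distinguishability, there are $j_2,\dots,j_r$ with $G(i,j_2,\dots,j_r)\ne G(i',j_2,\dots,j_r)$. Let

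$$E=\big\{C_1(g)=i,\ C_1(g')=i',\ C_2(g')=j_2,\ \hat c_s(w_s)=j_s\text{ for }s\ge3\big\}.$$

Given $g'$, the conditions on different channels are independent. The pair $(g',W_2(g'))$ has correlation $\sqrt t\le1/10$. Apply Lemma C.4(2) to this pair with $p=9/10$, using the functions $\mathbb P(C_1(g)=i,\ C_1(g')=i'\mid g')$ and $\mathbf 1[\hat c_2=j_2]$. A function $\varphi$ with values in $[0,1]$ satisfies $\|\varphi\|_p\ge(\mathbb E\varphi)^{1/p}$. Hence

$$\mathbb P(E)\ge\beta^{r-2}(\beta\delta/Q^2)^{10/9}.$$

**Step 4: conclusion.** Consider the tuples

$$(W_1(g),W_2(g'),w_3,\dots,w_r)\qquad\text{and}\qquad(W_1(g'),W_2(g),w_3,\dots,w_r).$$

Each consists of independent standard Gaussian vectors, and they have the same sum. On $E\setminus E_2$ their classes are $(i,j_2,\dots,j_r)$ and $(i',j_2,\dots,j_r)$, so $h$ is wrong on at least one of them. Therefore

$$2\varepsilon\ge\beta^{r-2}(\beta\delta/Q^2)^{10/9}-2\delta^{6/5}.$$

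Since $10/9<6/5$, the right side is positive for a small $\delta$ that depends only on $\beta$, $Q$ and $r$. ∎

## Appendix C. Technical lemmas

Our networks have constant depth, Lipschitz activations and width at most $n$. Induction over the layers shows that for every constant $C$ there is a constant $C'$ with

$$|F_\psi(w)-F_{\psi'}(w')|\le n^{C'}\,\|(\psi,w)-(\psi',w')\|_\infty\tag{2}$$

whenever all entries of $(\psi,w)$ and $(\psi',w')$ lie in $[-n^C,n^C]$.

The next lemma says that below $\gamma_r$, memorizing with polynomially bounded weights is enough.

**Lemma C.1.** *Fix a scale $\gamma<\gamma_r$ and constants $C$ and $\delta\in(0,1)$. W.h.p. the following holds for all $\theta$. If the head and the embeddings of $I_k$ have entries in $[-n^C,n^C]$, and all training residuals are at most $\delta/2$, then $\mathrm{Err}_k(f_\theta)\le3\delta$.*

*Proof.* Condition on the classes. By (2), a grid on these $O(km+m^2)$ entries gives a family of $\exp(kn^{o(1)})$ functions that approximates every such $f_\theta$ within $\delta/2$ on $I_k^r$.

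Call a member of the family bad if its error exceeds $\delta$ on more than a $\delta$ fraction of $I_k^r$. Each input in $I_k^r$ has probability $\Omega(k^{-r\alpha})$. So the training set avoids the errors of a given bad member with probability at most

$$\exp\big(-\Omega(nk^{-r(\alpha-1)})\big)=\exp\big(-\Omega(k\,n^{1-\gamma/\gamma_r})\big).$$

By a union bound, w.h.p. every bad member has error above $\delta$ on some training input in $I_k^r$. The member that approximates $f_\theta$ has no such error, so it is not bad. Hence $\mathrm{Err}_k(f_\theta)\le\delta+3\delta/2$. ∎

**Lemma C.2.** *Let $G$ be interacting, fix a scale, and let $x,x'\sim\mathcal D_k$ be independent. If $\mathbb E_{x,x'}\min\{1,|\Delta f(x,x')|\}\to0$ in probability, then $f$ fails at this scale.*

*Proof.* W.h.p. every class has frequency at least $\pi_{\min}/2$ in $I_k$ in every channel. Then $\mathbb E_{x,x'}\min\{1,|\Delta f_*|\}$ is at least a positive constant. Each $x^S$ has law $\mathcal D_k$, and $\min\{1,|\cdot|\}$ is subadditive. So

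$$\mathbb E_{x,x'}\min\{1,|\Delta f_*|\}\le\mathbb E_{x,x'}\min\{1,|\Delta f|\}+2^r\,\mathrm{Err}_k(f),$$

which proves the lemma. ∎

*Proof of Claim 1.* At a scale above $1/\alpha$ we have $np_k\to0$, so w.h.p. all but $o(k)$ features of $I_k$ are unseen. Given the training data and the predictor, their classes are still i.i.d. An input made of unseen features has conditional expected error at least $\pi_{\min}^r\tau/2$. One class changes $\mathrm{Err}_k$ by at most $1/k$, so McDiarmid's inequality gives failure.

For kernels we follow Lippl and Stachenfeld (2025). By inclusion–exclusion, $\mathcal K(x,x')$ is a linear combination of the functions $\prod_{s\in S}\mathbf 1[x_s=x'_s]$. On unseen inputs the predictor is therefore a sum of functions that each ignore a channel. So $\Delta f(x,x')=0$ whenever all the inputs $x^S$ are unseen.

Above $1/(r\alpha)$ this has probability $1-O(nk^{-r\alpha})=1-o(1)$, and Lemma C.2 gives failure. Below $1/(r\alpha)$, w.h.p. every input in $I_k^r$ occurs in training, so an interpolator has zero error. ∎

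### C.1 Standard inequalities

**Lemma C.3 (McDiarmid, 1989).** *Let $Y$ be a function of independent random variables, and suppose that changing the $i$-th variable changes $Y$ by at most $b_i$. Then $\mathbb P(|Y-\mathbb EY|\ge u)\le2\exp(-2u^2/\sum_ib_i^2)$.*

**Lemma C.4 (Gaussian hypercontractivity).** *Let $\xi,\xi'$ be jointly Gaussian standard vectors in $\mathbb R^m$ with $\mathbb E[\xi\xi'^\top]=\rho I$ and $\rho\in[0,1]$. Write $\|\varphi\|_p=(\mathbb E|\varphi(\xi)|^p)^{1/p}$.*

1. *(Nelson, 1973.) For bounded measurable $\varphi$, we have $\|\mathbb E[\varphi(\xi)\mid\xi']\|_2\le\|\varphi\|_{1+\rho^2}$.*
2. *(Borell, 1982; see Mossel et al., 2006, for the two-function form.) If $p\in(0,1)$ and $\rho\le1-p$, then all nonnegative measurable $\varphi,\varphi'$ satisfy $\mathbb E[\varphi(\xi)\varphi'(\xi')]\ge\|\varphi\|_p\|\varphi'\|_p$.*
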